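\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\<{\leqslant}
\def\>{\geqslant}
\def\d{\partial}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\one{\mathbf{1}}
\def\bra{\langle}
\def\ket{\rangle}
\def\x{\times}
\def\ox{\otimes}
\def\eps{\varepsilon}
\def\se{\mathsf{e}}
\def\fa{\mathfrak{a}}
\def\fc{\mathfrak{c}}
\def\fA{\mathfrak{A}}
\def\fF{\mathfrak{F}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\wt{\widetilde}
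\def\wh{\widehat}

\title{\LARGE\bf A Phase-space Homodyne Filtering Equation for Arbitrary Normal System-Field States under Bounded or Linear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
This paper studies multichannel homodyne filtering, on a finite time interval, for quantum stochastic systems whose Hamiltonian and coupling operators are Weyl quantizations of Fourier transforms of finite measures. For vacuum input fields, Vladimirov obtained a stochastic integro-differential equation for the posterior quasi-characteristic function (QCF). We remove the vacuum assumption and allow any joint density operator of the system and the fields. The QCF is extended to the part of the field which has not yet reached the system, with a parameter that damps large photon numbers. We derive a closed family of filtering equations for it and prove that the posterior state is their only solution among adapted processes of normal states. If the square root of the input photon number has finite mean, both results hold for a single undamped equation, which contains the vacuum one. This moment condition is sharp: under any moment condition of smaller order, the posterior QCF can fail to be a semimartingale. The equation, though not the uniqueness theorem, is also established for linear system-field coupling with a perturbed quadratic Hamiltonian.
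\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A filter converts a measurement record into the conditional state of a dynamical system, and does so recursively. For open quantum systems with monitored output fields, the filtering equation is due to Belavkin \cite{B_1992,BVJ_2007} and is based on the Hudson-Parthasarathy calculus \cite{HP_1984,P_1992}. Its recursive structure depends on the state of the input. In the vacuum state, the part of the field which is yet to arrive is independent of the system and of the record, and can be disregarded. This is no longer so if the field is correlated in time or entangled with the system.

For systems with canonically commuting variables, the conditional state can be described by its quasi-characteristic function (QCF), that is, by the conditional expectations of the Weyl operators. Vladimirov \cite[Theorem 1]{V_2016} used \cite{N_2014,V_2015} to show that, for vacuum inputs and energy operators in the Weyl quantization form, the posterior QCF obeys a closed stochastic integro-differential equation (SIDE). Other field states are mentioned in the conclusion of \cite{V_2016} as a possible extension. Uniqueness of solutions is not considered there. For the operator form of the vacuum filter in infinite dimensions, well-posedness has since been established by Kolokoltsov \cite{K_2025,K_2026}.

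Filters for nonvacuum inputs have been derived for one class of states at a time. They are known for coherent states \cite{GK_2010}, Gaussian white noise \cite{GR_2026,N_2014}, single photons and superpositions of coherent states \cite{GJNC_2012}, multi-photon states \cite{BC_2017,SZX_2016}, continuous matrix product states \cite{GJN_2014} and squeezed wave packets \cite{DM_2023,GBSC_2022}. Also, any state of a single temporal mode can be generated by a virtual cavity \cite{KM_2019}. These works either model the source as an auxiliary system driven by vacuum, or expand the future field in a family of states adapted to the given input. We are not aware of a filtering equation, or of a uniqueness theorem, which covers all states on the Fock space.

In the present paper, we extend \cite[Theorem 1]{V_2016} to an arbitrary joint density operator of the system and the fields on a finite time interval. We keep the homodyne measurements and the identity scattering matrix of \cite{V_2016}. The Weyl quantizations are taken with respect to finite measures, which includes the absolutely integrable case of that work. The posterior QCF is supplied with a functional argument for the future field and a damping parameter $0<\kappa\<1$. Let $\cN$ denote the number of input photons. We prove the following.
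\begin{itemize}
\item For every initial state, the extended QCFs with $\kappa<1$ satisfy a closed family of SIDEs. The field state enters only through the initial condition. If $\bE\sqrt{\cN}<\infty$, the equation also holds for $\kappa=1$ and is closed by itself (Theorem~\ref{th:SIDE}).
\item In both cases, the posterior state is the only adapted process of normal states which solves the equations. No moment condition is imposed on the competing solutions (Theorem~\ref{th:uniq}).
\item The function $\sqrt{\cN}$ cannot be replaced with any function of smaller order. The ordinary posterior QCF may then satisfy no Ito equation at all (Theorem~\ref{th:sharp}).
\end{itemize}
For the unbounded class of \cite[Section V]{V_2016}, with linear coupling and a perturbed quadratic Hamiltonian, we obtain the SIDE in the sense of distributions, and pointwise under a first moment condition (Theorem~\ref{th:lin}).

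Several ingredients come from earlier work. The idea of retaining the future field in the conditional state underlies the hierarchies of \cite{BC_2017,DM_2023,GBSC_2022}. Normal ordering makes a quantum input formally resemble a classical one, as in the optical equivalence theorem \cite{S_1963}. Pointwise annihilation operators are the standard means of extending quantum stochastic calculus beyond exponential vectors \cite{AL_2004,L_1993}. Testing against exponentials of the record is a standard filtering technique \cite{BC_2009,BVJ_2007}. The uniqueness proof borrows stopping and concatenation from martingale problems \cite{KO_1988,SV_1979}, and sums local errors against a known evolution, as is done for conservation laws \cite{B_2000}. The main difficulty is that the SIDE involves the field at a single instant, which is not defined in a general state. We resolve it by showing that, on average, any solution leaves the state of the future field unchanged. Together with positivity, this gives the regularity which is needed.

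Section~\ref{sec:sys} sets up the model and proves a photon number identity. Section~\ref{sec:meas} constructs the joint posterior state and its QCF. The SIDE is derived in Section~\ref{sec:SIDE}, and uniqueness is proved in Section~\ref{sec:uniq}. Section~\ref{sec:sharp} shows that the moment condition is sharp. Section~\ref{sec:lin} treats linear coupling, and Section~\ref{sec:conc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{QUANTUM STOCHASTIC SYSTEMS AND THEIR INITIAL STATES}\label{sec:sys}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X$ be a column of $n$ self-adjoint system variables whose Weyl operators $\cW_u:=\re^{iu^{\rT}X}$ act irreducibly on a Hilbert space $\cH_0$ and satisfy
\begin{equation}\label{CCR}
\cW_u\cW_v=\re^{-iu^{\rT}\Theta v}\cW_{u+v},\qquad u,v\in\mR^n,
\end{equation}
with a nonsingular real antisymmetric matrix $\Theta$. Fix a horizon $T>0$ and an even number $m=2\nu$. Let $\cF$ be the symmetric Fock space over $L^2([0,T],\mC^\nu)$, with tensor factors $\cF_{[s,t]}$, exponential vectors $\se(\phi)$ and the column $\fa$ of annihilation processes. The input quantum Wiener process is
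\[
W:=\fc+\fc^{\#},\qquad
\fc:=\begin{bmatrix}\fa\\-i\fa\end{bmatrix},\qquad
\rd W\rd W^{\rT}=\Omega\rd t,\qquad
\Omega:=I_m+iJ,\qquad
J:=\begin{bmatrix}0&I_\nu\\-I_\nu&0\end{bmatrix},
\]
where $(\cdot)^{\#}$ is the entrywise adjoint. Until Section~\ref{sec:lin}, the Hamiltonian $h_0$ and the coupling operators $h:=(h_j)_{1\<j\<m}$ are the bounded self-adjoint operators
\begin{equation}\label{hk}
h_j:=\int_{\mR^n}\cW_vH_j(\rd v),\qquad j=0,\ldots,m.
\end{equation}
Here the $H_j$ are finite complex measures with $H_j(-\rd v)=\overline{H_j(\rd v)}$, and we put $H:=(H_j)_{1\<j\<m}$. By \cite{HP_1984}, the equation
\begin{equation}\label{dU}
\rd_tU(s,t)=-\Big(ih_0\rd t+ih^{\rT}\rd W+\frac12h^{\rT}\Omega h\,\rd t\Big)U(s,t),\qquad U(s,s)=I,
\end{equation}
has a strongly continuous unitary solution acting on $\cH_0\ox\cF_{[s,t]}$. It satisfies $U(s,t)=U(t)U(s)^\dagger$, where $U(t):=U(0,t)$.

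The initial state is any density operator $\rho$ on $\cH_0\ox\cF$. We represent it by a unit vector $\psi\in\cH:=\cK\ox\cH_0\ox\cF$, where $\cK$ is an auxiliary separable infinite-dimensional space, and write $\bE Y:=\bra\psi,Y\psi\ket$. Denote by $\fF_t\subset\fA_t$ the algebras of all bounded operators on $\cF_{[t,T]}$ and on $\cH_0\ox\cF_{[t,T]}$, respectively, regarded as acting on $\cH$. They decrease with $t$. Let $\cN_t$ be the number of photons in $[t,T]$, and $\cN:=\cN_0$.

Let $\cE$ be the span of the vectors $v\ox\se(\phi)$, with $v\in\cK\ox\cH_0$ and $\phi$ a step function. It is dense and invariant under the unitary group generated by $\cN_t$. Hence it is a core for $\cN_t$ and for its powers of order less than one.

Denote by $a(t)=(a_j(t))_{1\<j\<m}$ the time derivative of $\fc$. It removes a photon at time $t$ and is defined, for almost all $t$, on each finite-photon component of a vector. On $\se(\phi)$, it acts as multiplication by the column with blocks $\phi(t)$ and $-i\phi(t)$. Its averages are
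\[
a^\eps(t):=\eps^{-1}\big(\fc((t+\eps)\wedge T)-\fc(t)\big),\qquad \eps>0.
\]
The components of $a_j(t)\psi$ need not be square summable. The following lemma corrects this by a weight which counts only the photons arriving after $t$.

\begin{lem}\label{lem:count}
For any positive nonincreasing sequence $c(0),c(1),\ldots$ and $0\<s\<T$,
\begin{equation}\label{count}
\sum_{j=1}^m\int_s^T\|c(\cN_t)a_j(t)\psi\|^2\rd t=2\,\bE\sum_{0\<l<\cN_s}c(l)^2.
\end{equation}
If this is finite for $s=0$, then $c(\cN_t)a_j^\eps(t)\psi\to c(\cN_t)a_j(t)\psi$ as $\eps\to0$, for almost all $t$ and in $L^2([0,T],\cH)$.\hfill$\square$
\end{lem}
\begin{IEEEproof}
Regard $\psi$ as a function of finite photon configurations. Integrating over a configuration and over an added photon at $t$ is the same as integrating over configurations and summing over their photons. Hence the left-hand side of (\ref{count}) is twice the mean of the sum of $c(l)^2$ over the photons in $[s,T]$, where $l$ is the number of later photons. The factor $2$ appears because each channel occurs twice in $\fc$. The numbers $l$ are $0,\ldots,\cN_s-1$, which gives (\ref{count}).

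Put $y(t):=c(\cN_t)a_j(t)\psi$, extended by zero beyond $T$. For $t'\>t$, we have $c(\cN_t)a_j(t')\psi=q(t,t')y(t')$, where $q(t,t'):=c(\cN_t)/c(\cN_{t'})$ is a contraction tending strongly to $I$ as $t'\downarrow t$. Therefore,
\[
\|c(\cN_t)a_j^\eps(t)\psi-y(t)\|\<\frac1\eps\int_t^{t+\eps}\big(\|y(t')-y(t)\|+\|(q(t,t')-I)y(t)\|\big)\rd t'.
\]
The right-hand side tends to zero at the Lebesgue points of $y$. It also does so in $L^2$, by continuity of translations and dominated convergence.
\end{IEEEproof}

Two weights will be used. For $0<\kappa<1$, put
\[
K_t:=\kappa^{\cN_t},\qquad x_t:=K_t\psi,\qquad y_{j,t}:=\kappa K_ta_j(t)\psi,\qquad |y_t|^2:=\sum_j\|y_{j,t}\|^2.
\]
Since $a_j^\eps(t)K_t=\kappa K_ta_j^\eps(t)$, the lemma gives $a_j^\eps(t)x_t\to y_{j,t}$ and
\begin{equation}\label{y}
\frac{\kappa^{-2}-1}{2}\int_s^T|y_t|^2\rd t=1-\|x_s\|^2\<d_\kappa:=\bE(1-\kappa^{2\cN}).
\end{equation}
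For every state, $d_\kappa\to0$ as $\kappa\uparrow1$. For $\kappa=1$, we put $K_t:=I$ and use
\begin{equation}\label{yhat}
S_t:=(\cN_t+1)^{1/4},\qquad \wh x_t:=S_t\psi,\qquad \wh y_{j,t}:=S_t^{-1}a_j(t)\psi,\qquad
\int_0^T|\wh y_t|^2\rd t\<4\,\bE\sqrt{\cN}.
\end{equation}
Accordingly, every $\kappa\in(0,1)$ is called \emph{admissible}, and $\kappa=1$ is called admissible if
\begin{equation}\label{root}
\bE\sqrt{\cN}<\infty.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MEASUREMENTS AND CONDITIONING OF THE SYSTEM AND FUTURE FIELD}\label{sec:meas}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The observation process is $Z(t):=U(t)^\dagger FW(t)U(t)$, where $F\in\mR^{r\x m}$ satisfies
\begin{equation}\label{FF}
FF^{\rT}=I_r,\qquad FJF^{\rT}=0.
\end{equation}
This is the model of \cite{N_2014,V_2016}, with the record multiplied by $(FF^{\rT})^{-1/2}$. By (\ref{FF}), a unitary change of channels makes $FW$ the first $r$ entries of $\fa+\fa^{\#}$. The Wiener-Ito isomorphism identifies $\fa+\fa^{\#}$ with a standard Wiener process $\beta$ in $\mR^\nu$. Thus $FW$ becomes the coordinate process on $C([0,T],\mR^r)$ under the Wiener measure $\bP_0$. We denote the coordinate process also by $Z$, its filtration by $\cZ_t$, and the expectation over $\bP_0$ by $\bE_0$.

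Disintegrating $U(t)\psi$ over the paths on $[0,t]$ gives a $\cZ_t$-measurable random positive normal functional $\sigma_t$ on $\fA_t$. It is characterized by
\begin{equation}\label{sigma}
\bE_0\big(\eta\,\sigma_t(Y)\big)=\bE\big(U(t)^\dagger\eta(FW)YU(t)\big)
\end{equation}
for $Y\in\fA_t$ and bounded $\cZ_t$-measurable $\eta$. For $t'\>t$, the operator $U(t,t')$ commutes with $\eta(FW)$. Hence $\Lambda_t:=\sigma_t(I)$ is a $\bP_0$-martingale, and $\bP:=\Lambda_T\bP_0$ is the law of the record. The continuous version of $\Lambda$ is strictly positive on $[0,T]$, $\bP$-almost surely. The state
\[
\pi_t:=\sigma_t/\Lambda_t
\]
is the joint posterior state of the system and the future field: $\pi_t(Y)$ is the conditional expectation of $U(t)^\dagger YU(t)$. For questions of measurability and continuity, a normal functional on $\fA_t$ is identified with its trace class operator tensored with the vacuum on $[0,t]$. Filtrations are completed unless stated otherwise.

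\begin{lem}\label{lem:cont}
The process $\sigma_t$ has a version which is continuous in the trace norm.\hfill$\square$
\end{lem}
\begin{IEEEproof}
Put $L_j:=h_{\nu+j}-ih_j$ for $j\<\nu$. In the Wiener representation, (\ref{dU}) gives $U(t)(v\ox\se(\phi))=v_t\ox\se(\phi\one_{[t,T]})$, where
\begin{equation}\label{SSE}
\rd v_t=-\Big(ih_0+\sum_{j=1}^\nu L_j^\dagger\big(\tfrac12L_j+\phi_j\big)\Big)v_t\rd t+\sum_{j=1}^\nu(L_j+\phi_j)v_t\rd\beta_j,\qquad v_0=v.
\end{equation}
For a step function $\phi$, the coefficients are bounded, so $v_t$ is continuous and $\sup_t\|v_t\|^2$ is integrable. Hence, for $\psi\in\cE$, the process $\sigma$ is obtained by averaging a continuous process with an integrable supremum over the unobserved entries of $\beta$. It is therefore continuous. For any two vectors, the Cauchy-Schwarz inequality gives
\[
\|\sigma_t^{\psi_1}-\sigma_t^{\psi_2}\|\<(\Lambda_t^{\psi_1-\psi_2})^{1/2}\big((\Lambda_t^{\psi_1})^{1/2}+(\Lambda_t^{\psi_2})^{1/2}\big).
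\]
By Doob's inequality, approximation of $\psi$ from $\cE$ yields uniform convergence on $[0,T]$ in probability.
\end{IEEEproof}

For a step function $f:[0,T]\to\mR^m$, consider the normally ordered Weyl operator of the future field,
\[
V_t(f):=\exp\Big(i\int_t^Tf^{\rT}\rd W+\frac12\int_t^T|f|^2\rd s\Big)
=\exp\Big(i\int_t^Tf^{\rT}\rd\fc^{\#}\Big)\exp\Big(i\int_t^Tf^{\rT}\rd\fc\Big).
\]
For a functional $\delta_t$ on $\fA_t$, write $\delta_t^\kappa(Y):=\delta_t(K_tYK_t)$. The \emph{extended posterior QCF} is
\begin{equation}\label{Phi}
\Phi_\kappa(t,u,f):=\pi_t^\kappa(\cW_uV_t(f)),\qquad 0<\kappa\<1.
\end{equation}
The operators $\cW_uV_t(f)$ span a weak$^*$ dense subspace of $\fA_t$, and $K_t$ has dense range. Therefore, each $\Phi_\kappa(t,\cdot,\cdot)$ determines $\pi_t$. The posterior QCF $\Phi(t,u):=\pi_t(\cW_u)$ of \cite{V_2016} satisfies
\[
\Phi(t,u)=\Phi_1(t,u,0)=\lim_{\kappa\uparrow1}\Phi_\kappa(t,u,0),\qquad
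\Phi(T,u)=\Phi_\kappa(T,u,f)\quad\text{for all }\kappa,f.
\]

The system interacts with the field at the left endpoint of $[t,T]$. We therefore define the \emph{boundary derivatives}
\begin{equation}\label{bd}
\nabla\Phi_\kappa:=\lim_{\eps\to0}\d_z\Phi_\kappa(t,u,f+\eps^{-1}z\one_{[t,t+\eps]})\Big|_{z=0},\qquad
\Delta\Phi_\kappa:=\lim_{\eps\to0}\sum_{j=1}^m\d_{z_j}^2\Phi_\kappa(t,u,f+\eps^{-1}z\one_{[t,t+\eps]})\Big|_{z=0},
\end{equation}
where $z\in\mR^m$. For each $f$, the limits are taken in $\rd t\x\bP$-measure, with respect to the supremum norm in $u$. The derivative $\Delta$ is needed only for $\kappa<1$. For a functional $\delta$ on $\fA_t$, the corresponding limits are
\begin{equation}\label{prime}
\delta_j'(Y):=\lim_{\eps\to0}\delta\big(a_j^\eps(t)^\dagger Y+Ya_j^\eps(t)\big),\qquad
\delta''(Y):=\lim_{\eps\to0}\frac12\sum_{j=1}^m\delta\big(a_j^\eps(t)^\dagger Ya_j^\eps(t)\big).
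\end{equation}
For $\kappa=1$, we use the norm $\|Y\|_t:=\max_\pm\|S_t^{\pm1}YS_t^{\mp1}\|$. The unitary operator $V:=V_t(f)/\|V_t(f)\|$ satisfies $V^\dagger(\cN_t+1)V\<2(1+\|f\|_{L^2}^2)(\cN_t+1)$, and so does $V^\dagger$. Operator monotonicity of the square root gives
\begin{equation}\label{Vnorm}
\|\cW_uV_t(f)\|_t\<(2+2\|f\|_{L^2}^2)^{1/4}\|V_t(f)\|.
\end{equation}

A measurable process $\varsigma_t$ of positive normal functionals on $\fA_t$, on a probability space with measure $\bQ$, will be called \emph{dominated} if
\begin{equation}\label{dom}
\bE_{\bQ}\varsigma_t(Y)\<\bE Y\qquad\text{for all }t\text{ and all positive }Y\in\fF_t.
\end{equation}
The process $\sigma_t$ is dominated under $\bP_0$, with equality, because $U(t)$ commutes with $\fF_t$.

\begin{lem}\label{lem:bd}
Let $\varsigma_t$ be dominated. For $\kappa<1$, the limits (\ref{prime}) for $\varsigma_t^\kappa$ exist in the norm of functionals, in $L^1(\rd t\x\bQ)$ and, for almost all $t$, in $L^1(\bQ)$. They satisfy
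\[
\bE_{\bQ}\|(\varsigma_t^\kappa)_j'\|\<2\|y_{j,t}\|,\qquad \bE_{\bQ}\|(\varsigma_t^\kappa)''\|\<\tfrac12|y_t|^2.
\]
Under (\ref{root}), the limit $(\varsigma_t)'_j$ exists in the same sense, uniformly over $\|Y\|_t\<1$. It is the sum of a normal functional of $S_tYS_t^{-1}$ and a normal functional of $S_t^{-1}YS_t$, each with mean norm at most $\|\wh x_t\|\|\wh y_{j,t}\|$. In particular, for every admissible $\kappa$, the required derivatives (\ref{bd}) exist, and
\begin{equation}\label{nabla}
\nabla\Phi_\kappa=i(\pi_t^\kappa)'(\cW_uV_t(f)),\qquad
\Delta\Phi_\kappa=-4(\pi_t^\kappa)''(\cW_uV_t(f)).
\end{equation}
\hfill$\square$
\end{lem}
\begin{IEEEproof}
The Cauchy-Schwarz inequality, applied first to $\varsigma_t$ and then to $\bE_{\bQ}$, and (\ref{dom}) give
\begin{equation}\label{CS}
\bE_{\bQ}\sup_{Y\in\fA_t,\,\|Y\|\<1}|\varsigma_t(\Xi_1^\dagger Y\Xi_2)|\<\|\Xi_1\psi\|\|\Xi_2\psi\|,\qquad \Xi_1,\Xi_2\in\fF_t.
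\end{equation}
By monotone convergence, this extends to closed operators affiliated with $\fF_t$ whose domains contain $\psi$, with the products understood as forms. For $\kappa<1$, take $\Xi_1,\Xi_2$ among the bounded operators $K_t$, $a_j^\eps K_t$ and $(a_j^\eps-a_j^{\eps'})K_t$. Lemma~\ref{lem:count} then gives the Cauchy property and the bounds. For $\kappa=1$, argue in the same way using $Ya_j^\eps=S_t(S_t^{-1}YS_t)S_t^{-1}a_j^\eps$ and its adjoint version.

Next, on exponential vectors,
\[
V_t(f+\eps^{-1}z\one_{[t,t+\eps]})=\re^{iz^{\rT}a^\eps(t)^{\#}}V_t(f)\re^{iz^{\rT}a^\eps(t)}.
\]
After multiplication on both sides by $K_t$ with $\kappa<1$, its derivatives in $z$ are locally bounded operators. The same holds for the first derivative after multiplication on both sides by $S_t^{-1}$, by (\ref{Vnorm}) and the boundedness of $S_t^{-1}a_j^\eps S_t^{-1}$. Under (\ref{root}), $\pi_t(S_t^2)<\infty$ almost surely. Hence, in both cases, we can differentiate under $\pi_t$. Since $\sum_j(a_j^\eps)^2=0$, this yields (\ref{nabla}).
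\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{EVOLUTION OF THE EXTENDED POSTERIOR QUASI-CHARACTERISTIC FUNCTION}\label{sec:SIDE}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Put $\Gamma(u,v):=\cos(u^{\rT}\Theta v)J-\sin(u^{\rT}\Theta v)I_m$. The SIDE involves three integral operators over the variable $u$:
\begin{align}
\label{cA}
(\cA\varphi)(u)&:=-2\int\sin(u^{\rT}\Theta v)\varphi(u+v)H_0(\rd v)
-2\iint\sin(u^{\rT}\Theta v)\varphi(u+v+w)H(\rd v)^{\rT}\Gamma(u+v,w)H(\rd w),\\
\label{cC}
(\cC\varphi)(u)&:=2F\int\varphi(u+v)\Gamma(u,v)H(\rd v),\\
\label{cD}
(\cD\varphi)(u)&:=2i\int\sin(u^{\rT}\Theta v)\varphi(u+v)^{\rT}H(\rd v).
\end{align}
The first two act on scalar functions and are those of \cite{V_2016}, with the constant gain matrix of that work absorbed into $\cC$. The third acts on $\mC^m$-valued functions. We also write $\cB_\kappa:=\cC-i\kappa^{-1}F\nabla$.

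\begin{thm}\label{th:SIDE}
Suppose the energy operators are given by (\ref{hk}) with finite measures, the measurements satisfy (\ref{FF}), and $\rho$ is any density operator on $\cH_0\ox\cF$. Then there is a predictable $\mR^r$-valued process $b$, with $\int_0^T|b|^2\rd t<\infty$ $\bP$-almost surely, such that
\begin{equation}\label{chi}
\chi(t):=Z(t)-\int_0^tb(s)\rd s
\end{equation}
is a standard Wiener process under $\bP$. For every admissible $\kappa$, every $u\in\mR^n$ and every step function $f$, the extended posterior QCF satisfies
\begin{equation}\label{SIDE}
\rd\Phi_\kappa=\Big(\cA\Phi_\kappa+\frac1\kappa\cD\nabla\Phi_\kappa-f(t)^{\rT}\nabla\Phi_\kappa-\frac{\kappa^{-2}-1}{4}\Delta\Phi_\kappa\Big)\rd t
+(\cB_\kappa\Phi_\kappa-b\Phi_\kappa)^{\rT}\rd\chi,
\end{equation}
where the term with $\Delta$ is absent for $\kappa=1$. Moreover,
\begin{equation}\label{b}
b=\lim_{\kappa\uparrow1}(\cB_\kappa\Phi_\kappa)(\cdot,0,0)
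\end{equation}
in the norm of $L^2[0,T]$, in probability. If $\bE\sqrt{\cN}<\infty$, then $b=(\cB_1\Phi_1)(\cdot,0,0)$.\hfill$\square$
\end{thm}

\begin{IEEEproof}
\emph{Step 1: the coefficients.} For a step function $k:[0,T]\to\mR^r$, put $e_t:=\exp(i\int_0^tk^{\rT}\rd Z)$ and define normal contractions $\cJ_{s,t}:\fA_t\to\fA_s$ by
\[
\cJ_{s,t}(Y):=U(s,t)^\dagger\exp\Big(i\int_s^tk^{\rT}F\rd W\Big)YU(s,t).
\]
They commute with left and right multiplication by $\fF_t$ and satisfy $\cJ_{s,s'}\cJ_{s',t}=\cJ_{s,t}$. By (\ref{sigma}), $\bE_0(e_t\sigma_t(Y))=\bE\cJ_{0,t}(Y)$. For a bounded operator $\xi$ on $\cH_0$, the quantum Ito formula \cite{HP_1984} gives
\begin{equation}\label{Ito}
\rd_t\cJ_{s,t}(\xi)=\cJ_{s,t}(\theta(\xi))\rd t+\cJ_{s,t}(\vartheta(\xi))^{\rT}\rd W.
\end{equation}
Here, with $k=k(t)$ and $M:=F(J-iI_m)h$,
\begin{gather*}
\theta(Y):=\cL(Y)+ik^{\rT}(YM+M^{\#}Y)-\tfrac12|k|^2Y,\qquad
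\vartheta(Y):=-i[Y,h]+iF^{\rT}kY,\\
\cL(Y):=i[h_0,Y]+\frac12\sum_{j,l=1}^m\Omega_{jl}\big([h_j,Y]h_l+h_j[Y,h_l]\big).
\end{gather*}
By (\ref{CCR}), $[\cW_u,\cW_v]=-2i\sin(u^{\rT}\Theta v)\cW_{u+v}$. Also, $\Gamma(u,v)=\mathrm{Im}(\re^{-iu^{\rT}\Theta v}\Omega)$. Applying (\ref{cA}) and (\ref{cC}) to the operator-valued function $u\mapsto\cW_u$, we obtain, as in \cite{V_2015,V_2016},
\begin{equation}\label{Weyl}
\cL(\cW_u)=(\cA\cW)(u),\qquad
\cW_uM+M^{\#}\cW_u=(\cC\cW)(u),\qquad
-i[\cW_u,h]=-2\int\sin(u^{\rT}\Theta v)\cW_{u+v}H(\rd v).
\end{equation}
Put $Y_t:=\cW_uV_t(f)$ and
\begin{align*}
\alpha_t&:=\sigma_t^\kappa(\cL(Y_t))-i\sum_{j=1}^m(\sigma_t^\kappa)'_j\big(\kappa^{-1}[Y_t,h_j]+f_j(t)Y_t\big)+(\kappa^{-2}-1)(\sigma_t^\kappa)''(Y_t),\\
\gamma_t&:=\sigma_t^\kappa(Y_tM+M^{\#}Y_t)+\kappa^{-1}F(\sigma_t^\kappa)'(Y_t).
\end{align*}
Both processes belong to $L^1(\rd t\x\bP_0)$ by Lemma~\ref{lem:bd}. By (\ref{nabla}) and (\ref{Weyl}), $\alpha_t/\Lambda_t$ is the drift in (\ref{SIDE}), and $\gamma_t/\Lambda_t=\cB_\kappa\Phi_\kappa$.

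\emph{Step 2: an identity for expectations.} We claim that
\begin{equation}\label{weak}
\bE_0\big(e_t\sigma_t^\kappa(Y_t)\big)=\sigma_0^\kappa(Y_0)+\int_0^t\bE_0\Big(e_s\big(\alpha_s+ik^{\rT}\gamma_s-\tfrac12|k|^2\sigma_s^\kappa(Y_s)\big)\Big)\rd s.
\end{equation}
For $\kappa<1$, it follows from (\ref{sigma}) and Lemma~\ref{lem:count} that $\bE_0(e_t\sigma_t^\kappa(Y))=\bra x_t,\cJ_{0,t}(Y)x_t\ket$ and
\begin{align*}
\bE_0\big(e_t(\sigma_t^\kappa)_j'(Y)\big)&=\bra y_{j,t},\cJ_{0,t}(Y)x_t\ket+\bra x_t,\cJ_{0,t}(Y)y_{j,t}\ket,\\
\bE_0\big(e_t(\sigma_t^\kappa)''(Y)\big)&=\frac12\sum_j\bra y_{j,t},\cJ_{0,t}(Y)y_{j,t}\ket.
\end{align*}
For $\kappa=1$, the first of these two expressions becomes
\[
\bra\wh y_{j,t},\cJ_{0,t}(S_tYS_t^{-1})\wh x_t\ket+\bra\wh x_t,\cJ_{0,t}(S_t^{-1}YS_t)\wh y_{j,t}\ket.
\]
By (\ref{y}), (\ref{yhat}) and (\ref{Vnorm}), both sides of (\ref{weak}) are therefore continuous quadratic forms of $\psi$, for the norm $\|\psi\|$ if $\kappa<1$ and for the norm $\|S_0\psi\|$ if $\kappa=1$. Since $\cE$ is dense for both norms, it suffices to check the polarized identity on $\psi_l=v_l\ox\se(\phi_l)$, $l=1,2$. Put
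\begin{equation}\label{gw}
g_t(\xi):=\bra\psi_1,\cJ_{0,t}(\xi)\psi_2\ket,\qquad
w:=\begin{bmatrix}\phi_2+\overline{\phi_1}\\-i(\phi_2-\overline{\phi_1})\end{bmatrix}.
\end{equation}
Then (\ref{Ito}) and the factorization of exponential vectors give
\begin{gather}
\label{gdot}
\dot g_t(\xi)=g_t(\theta(\xi))+w(t)^{\rT}g_t(\vartheta(\xi)),\\
\label{fact}
\bra\psi_1,\cJ_{0,t}(\xi K_tV_t(f)K_t)\psi_2\ket=g_t(\xi)\exp\int_t^T\big(i\kappa f^{\rT}w-(1-\kappa^2)\phi_1^*\phi_2\big)\rd s.
\end{gather}
On these matrix elements, the two operations (\ref{prime}) are multiplication by $\kappa w_j(t)$ and by $\kappa^2\phi_1(t)^*\phi_2(t)$. Differentiation of (\ref{fact}) in $t$ proves (\ref{weak}).

\emph{Step 3: the unnormalized equation.} The variables $e_s$, with all possible $k$, span a weak$^*$ dense subspace of $L^\infty(\cZ_s)$. Take $k$ vanishing after $s$, and subtract (\ref{weak}) at time $s$ from (\ref{weak}) at time $t>s$. This shows that $\sigma_t^\kappa(Y_t)-\int_0^t\alpha_s\rd s$ is a $\bP_0$-martingale. By the martingale representation theorem, its differential is $\wt\gamma^{\rT}\rd Z$ for some almost surely square integrable predictable process $\wt\gamma$.

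Similarly, varying $k$ on $[0,s]$ while keeping it fixed after $s$ shows that
\[
e_t\sigma_t^\kappa(Y_t)-\int_0^te_s\big(\alpha_s+ik^{\rT}\gamma_s-\tfrac12|k|^2\sigma_s^\kappa(Y_s)\big)\rd s
\]
is a martingale. By the Ito formula, its drift is $ie_tk^{\rT}(\wt\gamma_t-\gamma_t)$. Hence $\wt\gamma=\gamma$, and
\begin{equation}\label{Zakai}
\rd\sigma_t^\kappa(Y_t)=\alpha_t\rd t+\gamma_t^{\rT}\rd Z.
\end{equation}
By Lemma~\ref{lem:cont}, the integral form of (\ref{Zakai}) holds simultaneously for all $t$.

\emph{Step 4: normalization.} Represent the martingale $\Lambda$ as $\rd\Lambda=\lambda^{\rT}\rd Z$ and put $b:=\lambda/\Lambda$. By Girsanov's theorem for absolutely continuous measures \cite{JS_2003}, (\ref{chi}) is a Wiener process under $\bP$. The Ito formula for $\sigma_t^\kappa(Y_t)/\Lambda_t$ turns (\ref{Zakai}) into (\ref{SIDE}).

Finally, let $u=0$ and $f=0$. For $\kappa=1$, (\ref{Zakai}) gives $\gamma=\lambda$, which is the last assertion. For $\kappa<1$, we have $\alpha\>0$ and $\bE_0\int_0^T\alpha_t\rd t=d_\kappa$ by (\ref{y}). Also, $\sigma_0^\kappa(I)=1-d_\kappa$ and $\sigma_T^\kappa(I)=\Lambda_T$. Hence the continuous martingale $\int_0^t(\lambda-\gamma)^{\rT}\rd Z$ has the terminal value $\int_0^T\alpha_t\rd t-d_\kappa$, whose $L^1$ norm is at most $2d_\kappa$. Its supremum, and therefore its quadratic variation, tends to zero in probability as $\kappa\uparrow1$. Division by $\Lambda$ gives (\ref{b}).
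\end{IEEEproof}

If the fields are in the vacuum state, then $\Phi_\kappa(t,u,f)=\Phi(t,u)$ and the boundary derivatives vanish. In this case, (\ref{SIDE}) becomes
\[
\rd\Phi=\cA\Phi\,\rd t+\big(\cC\Phi-(\cC\Phi)(t,0)\Phi\big)^{\rT}\rd\chi,
\]
which is \cite[Theorem 1]{V_2016}. For a coherent input with mean value $w$ of $\dot W$, we have $\Phi_1=\Phi\exp(i\int_t^Tf^{\rT}w\rd s)$, so that $\nabla$ is multiplication by $iw(t)$. For a single photon, $\Phi_1$ is affine in one complex linear functional of $f$ and in its conjugate. The four coefficients correspond to the four components of the filter in \cite{GJNC_2012}. Condition (\ref{root}) holds for every state with finite mean photon number on $[0,T]$, whatever its temporal correlations and its entanglement with the system.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{UNIQUENESS OF SOLUTIONS}\label{sec:uniq}
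%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now show that the SIDE, driven by the actual record, determines the filter. Consider a pair $(\wt\pi,\wt b)$ of processes which are progressively measurable for the $\bP$-completed filtration of $Z$. Here $\wt\pi_t$ is a normal state on $\fA_t$ with $\wt\pi_0=\pi_0$, and $\wt b$ is $\mR^r$-valued with $\int_0^T|\wt b|^2\rd t<\infty$ almost surely. Define $\wt\Phi_\kappa$ and $\wt\chi$ from this pair by (\ref{Phi}) and (\ref{chi}).

We say that the pair \emph{solves} (\ref{SIDE}) for a given $\kappa$ if the required boundary derivatives of $\wt\Phi_\kappa$ exist and, for each $u$ and $f$, the integral form of (\ref{SIDE}) holds almost surely for all $t$. The relation (\ref{b}) is not imposed, since it turns out to follow from the normalization of $\wt\pi_t$.

\begin{thm}\label{th:uniq}
Under the assumptions of Theorem~\ref{th:SIDE}, suppose that either
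\begin{itemize}
\item[(a)] $(\wt\pi,\wt b)$ solves (\ref{SIDE}) for a sequence of values $\kappa<1$ tending to $1$, or
\item[(b)] $\bE\sqrt{\cN}<\infty$ and $(\wt\pi,\wt b)$ solves (\ref{SIDE}) for $\kappa=1$.
\end{itemize}
Then $\wt\pi_t=\pi_t$ almost surely for every $t$, and $\wt b=b$ almost everywhere with respect to $\rd t\x\bP$.\hfill$\square$
\end{thm}

\begin{IEEEproof}
Choose versions of $b$ and $\wt b$ which are predictable for the uncompleted filtration. Then $q_t:=\int_0^t|\wt b-b|^2\rd s$ is a function of the path up to time $t$. Fix $\ell>0$. Let $\tau$ be the first time when $q_t\>\ell$, with $\tau:=\infty$ if there is none. By Novikov's criterion and Girsanov's theorem, there is a probability measure $\bQ$, equivalent to $\bP$, under which $\wt\chi$ coincides with a Wiener process up to $\tau$.

\emph{Step 1: the solution is dominated.} Fix $t$, and let $Y$ be a linear combination of operators $V_t(f)$ with $f=0$ on $[0,t)$. The functions (\ref{cA}) and (\ref{cD}) vanish at $u=0$. Hence, for $s\<t$, the drift of $\wt\pi_s^\kappa(Y)$ is $(\kappa^{-2}-1)(\wt\pi_s^\kappa)''(Y)$.

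In case (b), there is no drift, so $\wt\pi_{s\wedge\tau}(Y)$ is a bounded $\bQ$-martingale, and
\begin{equation}\label{nosig}
\bE_{\bQ}\wt\pi_{t\wedge\tau}(Y)=\bE Y.
\end{equation}
In case (a), the process $\wt\pi_s^\kappa(I)$ starts at $1-d_\kappa$, stays in $[0,1]$ and has a nonnegative drift. The integral of this drift up to $T\wedge\tau$ therefore has mean at most $d_\kappa$. The functionals under the second limit in (\ref{prime}) are positive, so $|(\wt\pi_s^\kappa)''(Y)|\<\|Y\|(\wt\pi_s^\kappa)''(I)$. It follows that
\[
|\bE_{\bQ}\wt\pi_{t\wedge\tau}^\kappa(Y)-\pi_0^\kappa(Y)|\<d_\kappa\|Y\|,
\]
and letting $\kappa\uparrow1$ gives (\ref{nosig}) again. By normality, (\ref{nosig}) extends to all $Y\in\fF_t$. Thus $\varsigma_t:=\one_{t<\tau}\wt\pi_t$ is dominated under $\bQ$.

\emph{Step 2: a linear equation for averages.} Fix a step function $k$. Below, $C$ denotes constants which depend only on $k$, $F$ and the energy operators. Put
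\[
\delta_t:=\bE_{\bQ}(e_t\varsigma_t),\qquad
\varrho_{s,s'}(Y):=\bE_{\bQ}\big(\one_{s<\tau\<s'}e_\tau\wt\pi_\tau(Y)\big),\qquad s\<s',\quad Y\in\fA_{s'}.
\]
By (\ref{CS}),
\begin{equation}\label{control}
|\delta_t(\Xi_1^\dagger Y\Xi_2)|\<\|Y\|\|\Xi_1\psi\|\|\Xi_2\psi\|.
\end{equation}
For a functional $\delta$ on $\fA_t$, write
\[
\cG_t^\kappa(\delta)(Y):=\delta(\theta(Y))+\kappa^{-1}\sum_j\delta_j'(\vartheta_j(Y))+(\kappa^{-2}-1)\delta''(Y),\qquad \cG_t:=\cG_t^1.
\]
Apply the Ito formula to the bounded process $e_t\wt\Phi_\kappa(t,u,f)$, stopped at $\tau$, with $f=0$ before $s'$. The terms containing $\wt b$ cancel, and the remaining drift is integrable by Step 1 and Lemma~\ref{lem:bd}. Hence, for $Y=\cW_uV_{s'}(f)$ and each $\kappa$ for which (\ref{SIDE}) is assumed,
\begin{equation}\label{avg}
\delta_{s'}^\kappa(Y)-\delta_s^\kappa(Y)+\bE_{\bQ}\big(\one_{s<\tau\<s'}e_\tau\wt\pi_\tau^\kappa(Y)\big)=\int_s^{s'}\cG_t^\kappa(\delta_t^\kappa)(Y)\rd t.
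\end{equation}

\emph{Step 3: an estimate common to both cases.} From now on $\kappa<1$, and in case (a) it belongs to the given sequence. Define a measure on $[0,T]$ by
\[
\mu_\kappa(\rd t):=\Big(C(\kappa^{-1}-1)|y_t|+\frac{\kappa^{-2}-1}{2}|y_t|^2\Big)\rd t+2\,\bE_{\bQ}\big(\one_{\tau\in\rd t}\,\wt\pi_\tau(I-K_\tau)^{1/2}\big).
\]
By (\ref{y}), the first part has mass at most $C\sqrt{2Td_\kappa}+d_\kappa$. The mass of the second part tends to zero as $\kappa\uparrow1$, because $\wt\pi_\tau$ is normal. Thus $\mu_\kappa([0,T])\to0$. We claim that, for all $Y\in\fA_{s'}$ with $\|Y\|\<1$,
\begin{equation}\label{approx}
\Big|\delta_{s'}^\kappa(Y)-\delta_s^\kappa(Y)+\varrho_{s,s'}(Y)-\int_s^{s'}\cG_t(\delta_t^\kappa)(Y)\rd t\Big|
\<\mu_\kappa((s,s'])+o(1)\int_s^{s'}(1+|\wh y_t|)\rd t.
\end{equation}
The last term is present only in case (b). For fixed $\kappa$, the factor $o(1)$ is bounded and tends to zero with $s'-s$, uniformly in $s$ and $Y$.

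In case (a), (\ref{avg}) extends to all $Y\in\fA_{s'}$ by normality. By Lemma~\ref{lem:bd}, replacing $\cG_t^\kappa$ with $\cG_t$ costs at most the first part of $\mu_\kappa$. Removing the damping from the stopped term costs at most the second part, because
\begin{equation}\label{gentle}
|\wt\pi_\tau(Y-K_tYK_t)|\<2\,\wt\pi_\tau((I-K_t)^2)^{1/2}\<2\,\wt\pi_\tau(I-K_\tau)^{1/2},\qquad t\>\tau.
\end{equation}
This proves (\ref{approx}) in case (a).

In case (b), we first show that the undamped identity (\ref{avg}) holds for the test operators $\wh Y:=K_{s'}YK_{s'}$, $Y\in\fA_{s'}$. By Lemma~\ref{lem:bd} and dominated convergence, the identity passes to weak limits of sequences which are bounded in the norm $\sup_{t\<s'}\|\cdot\|_t$. Let $E$ be a finite-dimensional complex space of step functions on $[s',T]$. The projection $\Pi_E$ onto the vacuum of the modes in $E$ is a Gaussian integral of the Weyl operators of these modes. By (\ref{Vnorm}) and Fubini's theorem, the identity holds for $\cW_uV_{s'}(f_1)\Pi_EV_{s'}(f_2)$. Since $\Pi_E$ commutes with $S_t$, we can let $E$ increase to a dense subspace. This gives the identity for all operators $\cW_u\ox|\se(\phi_1)\ket\bra\se(\phi_2)|$ with step functions $\phi_1,\phi_2$. This family is preserved by $Y\mapsto\wh Y$ and spans a weak$^*$ dense subspace of $\fA_{s'}$. As $\cN_t-\cN_{s'}$ commutes with $Y$,
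\[
\|\wh Y\|_t\<\|Y\|\sup_{l\>0}\kappa^l(1+l)^{1/4},\qquad t\<s'.
\]
Therefore, both sides of the identity for $\wh Y$ are normal in $Y$, and it holds for all $Y$.

We now compare its terms with those in (\ref{approx}). The operator $D_t:=I-\kappa^{2(\cN_t-\cN_{s'})}$ commutes with $\fA_{s'}$, and $\wh Y=K_tYK_t+D_t\wh Y$ for $t\<s'$. We have $\delta_{s'}(\wh Y)=\delta_{s'}^\kappa(Y)$. By (\ref{control}) and (\ref{y}),
\[
|\delta_s(\wh Y)-\delta_s^\kappa(Y)|\<\|D_s^{1/2}x_{s'}\|^2=\|x_{s'}\|^2-\|x_s\|^2=\frac{\kappa^{-2}-1}{2}\int_s^{s'}|y_t|^2\rd t.
\]
The stopped term is handled by (\ref{gentle}). Since $(\delta_t)'_j(K_tYK_t)=\kappa^{-1}(\delta_t^\kappa)'_j(Y)$, the quantity $\cG_t(\delta_t)(K_tYK_t)$ differs from $\cG_t(\delta_t^\kappa)(Y)$ by at most $C(\kappa^{-1}-1)|y_t|$. Finally, (\ref{control}) with one of the $\Xi_l$ equal to $D_tS_t$ gives
\[
|\cG_t(\delta_t)(D_t\wh Y)|\<C_\kappa\|D_tS_0\psi\|(1+|\wh y_t|),
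\]
where $C_\kappa$ depends also on $\kappa$. Here $\|D_tS_0\psi\|\to0$ uniformly as $s'-t\to0$. Indeed, $D_t^2\<\min(I,\cN_t-\cN_{s'})$, and $S_0\psi$ can be approximated from $\cE$. This proves (\ref{approx}) in case (b).

\emph{Step 4: comparison with the exact evolution.} Fix $t_*\<T$ and a partition of $[0,t_*]$. For $t$ in a cell $(s,s']$, define a functional on $\fA_t$ by
\[
\omega_t:=\delta_t^\kappa-\delta_s^\kappa\circ\cJ_{s,t}.
\]
For $Y\in\fA_{t'}$ and vectors $\psi_1,\psi_2$ in the domain of $\cN_s^{1/2}$,
\begin{align*}
\bra\psi_1,(\cJ_{s,t'}(Y)-Y)\psi_2\ket=\int_s^{t'}\Big(&\bra\psi_1,\cJ_{s,t}(\theta(Y))\psi_2\ket\\
&+\sum_j\big(\bra a_j(t)\psi_1,\cJ_{s,t}(\vartheta_j(Y))\psi_2\ket+\bra\psi_1,\cJ_{s,t}(\vartheta_j(Y))a_j(t)\psi_2\ket\big)\Big)\rd t.
\end{align*}
For product operators and vectors in $\cE$, this is (\ref{Ito}). It extends by normality and by (\ref{count}) with $c=1$. Now $\delta_s=\bra\psi_1,\cdot\,\psi_2\ket$ for some vectors in $\cH$, and $\delta_s^\kappa$ corresponds to $K_s\psi_1$ and $K_s\psi_2$, which lie in the above domain. Hence $\delta_s^\kappa\circ\cJ_{s,t}$ satisfies the equation with the generator $\cG_t$ exactly. Subtracting this equation from (\ref{approx}) gives
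\begin{equation}\label{omega}
\|\omega_{t'}+\varrho_{s,t'}\|\<\int_s^{t'}\|\cG_t(\omega_t)\|\rd t+\mu_\kappa((s,t'])+o(1)\int_s^{t'}(1+|\wh y_t|)\rd t,\qquad s<t'\<s'.
\end{equation}

We have $x_s=\kappa^{\cN_s-\cN_t}x_t$, where the factor is a contraction commuting with $\fF_t$. Thus (\ref{control}), used at the times $s$ and $t$, implies
\begin{equation}\label{control2}
|\omega_t(\Xi_1^\dagger Y\Xi_2)|\<2\|Y\|\|\Xi_1x_t\|\|\Xi_2x_t\|\qquad\text{whenever }\ \Xi_1K_t,\ \Xi_2K_t\in\fF_t.
\end{equation}
In particular, $\|\cG_t(\omega_t)\|\<C(1+|y_t|)$. Also, $\|\varrho_{s,t'}\|\<\bQ(s<\tau\<t')$. By (\ref{omega}), the norm $\|\omega_t\|$ is bounded on each cell by the mass of that cell under a finite measure which does not depend on the partition. Therefore,
\begin{equation}\label{small}
\int_0^{t_*}\|\omega_t\|\rd t\to0\qquad\text{as the mesh tends to zero.}
\end{equation}

We use this to improve the bound on $\cG_t(\omega_t)$. The operator $\Xi_{j,t}:=a_j^\eps(t)\one_{\cN_t\<l}$ has norm at most $\sqrt{l/\eps}$. In the limit which defines $(\omega_t)_j'$, split the annihilation operator into $\Xi_{j,t}$ and a remainder, and apply (\ref{control2}) to the remainder. This gives
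\[
\|\cG_t(\omega_t)\|\<C\big(1+\sqrt{l/\eps}\big)\|\omega_t\|+C\sum_j\|y_{j,t}-\Xi_{j,t}x_t\|.
\]
The last sum does not depend on the partition. By Lemma~\ref{lem:count}, its integral can be made arbitrarily small by choosing first $\eps$ and then $l$. Together with (\ref{small}), this shows that $\int_0^{t_*}\|\cG_t(\omega_t)\|\rd t\to0$. Summing (\ref{omega}) over the cells, we obtain
\begin{equation}\label{sum}
\limsup_{\mathrm{mesh}\to0}\ \sum_{(s,s']}\|\omega_{s'}+\varrho_{s,s'}\|\<\mu_\kappa([0,T]).
\end{equation}

For $Y\in\fA_{t_*}$, evaluate the functionals in (\ref{sum}) at $\cJ_{s',t_*}(Y)$, whose norm is at most $\|Y\|$. Their sum telescopes to
\[
\delta_{t_*}^\kappa(Y)-\pi_0^\kappa(\cJ_{0,t_*}(Y))+\bE_{\bQ}\big(\one_{\tau\<t_*}e_\tau\wt\pi_\tau(\cJ_{\tau^+,t_*}(Y))\big),
\]
where $\tau^+$ is the first partition point not less than $\tau$. The map $s\mapsto\cJ_{s,t_*}(Y)$ is strongly continuous. Let the mesh tend to zero and then let $\kappa\uparrow1$. Writing $t$ for $t_*$, we arrive at
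\begin{equation}\label{glue}
\bE_{\bQ}\big(\one_{\tau>t}e_t\wt\pi_t(Y)\big)+\bE_{\bQ}\big(\one_{\tau\<t}e_\tau\wt\pi_\tau(\cJ_{\tau,t}(Y))\big)=\bE\cJ_{0,t}(Y)=\bE_{\bP}\big(e_t\pi_t(Y)\big).
\end{equation}

\emph{Step 5: removal of the stopping.} For $s\<t$ and a normal state $\varsigma$ on $\fA_s$, the map
\[
\eta\mapsto\varsigma\big(U(s,t)^\dagger\eta(FW(\cdot\vee s)-FW(s))YU(s,t)\big)
\]
is a complex measure of variation at most $\|Y\|$ on the paths in $C([0,t],\mR^r)$ which vanish up to $s$. Its Fourier transform at $k$ is $\varsigma(\cJ_{s,t}(Y))$, so the measure depends measurably on $(s,\varsigma)$. On the event $\tau\<t$, follow the path under $\bQ$ up to $\tau$, and then append an increment weighted by this measure with $(s,\varsigma)=(\tau,\wt\pi_\tau)$. The second term of (\ref{glue}) is the Fourier transform of the resulting complex measure. Since the path up to $\tau$ is unchanged, that measure is carried by $\{q_t\>\ell\}$.

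Fourier transforms at step functions determine measures on the path space. Restricting the three measures in (\ref{glue}) to the event $\{q_t<\ell\}$ gives $\wt\pi_t(Y)\rd\bQ=\pi_t(Y)\rd\bP$ on its $\cZ_t$-measurable subsets. The choice $Y=I$ shows that $\bQ$ and $\bP$ agree on these subsets. Hence $\wt\pi_t(Y)=\pi_t(Y)$ almost surely on $\{q_t<\ell\}$. Letting $\ell\to\infty$ and using a countable weak$^*$ dense set of operators $Y$, we conclude that $\wt\pi_t=\pi_t$.

Finally, comparison of the diffusion terms of (\ref{SIDE}) gives $(\wt b-b)\Phi_\kappa(t,0,0)=0$, where $\Phi_\kappa(t,0,0)=\pi_t(K_t^2)>0$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{SHARPNESS OF THE PHOTON NUMBER CONDITION}\label{sec:sharp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

By Theorem~\ref{th:SIDE}, the ordinary posterior QCF $\Phi(\cdot,u)$ is a continuous semimartingale whenever $\bE\sqrt{\cN}<\infty$. The following theorem shows that no moment of smaller order is sufficient, even for classical light and a single, perfectly monitored channel.

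\begin{thm}\label{th:sharp}
Let $\Psi(l)\>0$ satisfy $\Psi(l)=o(\sqrt l)$ as $l\to\infty$. There exist a system of the form (\ref{hk}) with $n=m=2$ and $r=1$, a product initial state with $\bE\Psi(\cN)<\infty$, and a point $u\in\mR^2$, such that $\Phi(\cdot,u)$ is not a semimartingale on any nondegenerate subinterval of $[0,T]$.\hfill$\square$
\end{thm}

\begin{IEEEproof}
Let $X$ consist of the position $q$ and the momentum $p=-i\d_q$ on $L^2(\mR)$. Put $F:=[1\ \ 0]$, $h_0:=h_1:=0$ and $h_2:=g(q)$, where $g\in C_c^\infty(\mR)$ is real and equals $\pm\frac12$ on $\{|q\mp1|\<\frac12\}$. The Fourier transform of $g$ is integrable, so $h_2$ has the form (\ref{hk}). The system starts in the state $v:=(v_++v_-)/\sqrt2$, where $v_\pm$ are the translates by $\pm1$ of a unit vector supported in $[-\frac12,\frac12]$.

Consider the coherent state with the constant amplitude $\phi=i\lambda/2$, $\lambda>0$. In this state, $\cN$ has the Poisson distribution with mean $T\lambda^2/4$. By Jensen's inequality, the mean of $\Psi(\cN)$ is $o(\lambda)$. Choose $\lambda_j\>1$ with $\lambda_{j+1}\>2\lambda_j$ so that this mean is at most $2^{-j}\lambda_j$. Let the field state be the mixture of these coherent states with probabilities $p_j$ proportional to $j/\lambda_j$. Then $\bE\Psi(\cN)<\infty$.

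For one coherent component, the solution of (\ref{SSE}) is
\[
v_t=\re^{i\lambda Z(t)/2+\lambda^2t/8}\exp\big(gZ(t)-g^2t-i\lambda gt\big)v.
\]
The modulus of the scalar factor is cancelled by the normalization of the coherent state on $[0,t]$. For $u:=(0,2)^{\rT}$, the operator $\cW_u=\re^{2ip}$ maps $v_+$ to $v_-$, and maps $v_-$ to a vector whose support is disjoint from those of $v_\pm$. Hence $\Lambda_t=\re^{-t/2}\cosh Z(t)$, and
\[
\Phi(t,u)=\frac{c(t)}{2\cosh Z(t)},\qquad c(t):=\sum_jp_j\re^{-i\lambda_jt}.
\]
Suppose $\Phi(\cdot,u)$ is a semimartingale on an interval. Then so is the deterministic function $c$, which must therefore have finite variation there \cite[Proposition I.4.28]{JS_2003}. Take a smooth function $\zeta$ with unit integral and compact support inside the interval. Integration by parts gives $\int\zeta(t)c(t)\re^{i\lambda_jt}\rd t=O(\lambda_j^{-1})$. On the other hand, $|\lambda_l-\lambda_j|\>\lambda_j/2$ for $l\ne j$, so this integral equals $p_j+O(\lambda_j^{-2})$. This contradicts $p_j\lambda_j\to\infty$.
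\end{IEEEproof}

Thus a theorem which covers all initial states cannot give an Ito equation for $\Phi$ itself. For the state just constructed, the damped equations still hold and determine the filter.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{THE CASE OF LINEAR SYSTEM-FIELD COUPLING}\label{sec:lin}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now consider unbounded energy operators of the kind studied in \cite[Section V]{V_2016}:
\begin{equation}\label{hlin}
h=NX,\qquad h_0=\frac12X^{\rT}RX+\wt h,\qquad \wt h:=\int\cW_vH_0(\rd v),\qquad \int(1+|v|)|H_0|(\rd v)<\infty,
\end{equation}
where $N\in\mR^{m\x n}$ and $R=R^{\rT}\in\mR^{n\x n}$. For $\wt h=0$, this is an open quantum harmonic oscillator; see \cite{P_2015}. Its evolution is a strongly continuous unitary cocycle $U^0(s,t)$, acting on $\cH_0\ox\cF_{[s,t]}$, which implements the linear equations
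\begin{equation}\label{lin}
\rd X=AX\rd t+B\rd W,\qquad \rd Z=2FJNX\rd t+F\rd W,\qquad A:=2\Theta(R+N^{\rT}JN),\qquad B:=2\Theta N^{\rT}.
\end{equation}
In general, $U(t):=U^0(0,t)U^1(t)$, where $U^1$ is the Dyson series solution of $\dot U^1=-iU^0(0,t)^\dagger\wt hU^0(0,t)U^1$ with $U^1(0)=I$.

The definitions of Section~\ref{sec:meas} and Lemma~\ref{lem:bd} remain valid. In place of Lemma~\ref{lem:cont}, we take a progressively measurable version of $\sigma$. As before, $b$ and the Wiener process $\chi$ are defined by $\rd\Lambda=\Lambda b^{\rT}\rd Z$ and (\ref{chi}). The operators (\ref{cA})--(\ref{cD}) are replaced with
\begin{equation}\label{linops}
\begin{gathered}
\cA\varphi:=u^{\rT}A\d_u\varphi-\frac12|B^{\rT}u|^2\varphi-2\int\sin(u^{\rT}\Theta v)\varphi(u+v)H_0(\rd v),\\
\cC\varphi:=-2iF(JN\d_u\varphi+N\Theta u\varphi),\qquad \cD\varphi:=u^{\rT}B\varphi.
\end{gathered}
\end{equation}

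\begin{thm}\label{th:lin}
Suppose (\ref{FF}) and (\ref{hlin}) hold. For any initial density operator and any admissible $\kappa$, the SIDE (\ref{SIDE}) with the operators (\ref{linops}) holds in the sense of distributions in $u$. That is, for each $t$, $f$ and $\zeta\in C_c^\infty(\mR^n)$, its integral form holds almost surely after pairing with $\zeta$. If $\bE(X^{\rT}X+\cN)^{1/2}<\infty$, then the equation with $\kappa=1$ holds at every point $u$, and $b=(\cB_1\Phi_1)(\cdot,0,0)$.\hfill$\square$
\end{thm}

\begin{IEEEproof}
We need a substitute for (\ref{gdot}). Let $\cJ^0$ be the maps $\cJ$ associated with $U^0$. Let $u(s)$ solve $\dot u=-A^{\rT}u-2(FJN)^{\rT}k$, and put $l:=B^{\rT}u+F^{\rT}k$. By (\ref{lin}), $\rd(u^{\rT}X)+k^{\rT}\rd Z=l^{\rT}\rd W$ for the linear system. Hence
\[
\cJ_{s,t}^0(\cW_{u(t)})=\cW_{u(s)}\exp\Big(i\int_s^tl^{\rT}\rd W\Big).
\]
Also, $\cJ_{0,s}\cJ_{s,t}^0(Y)=U^1(s)^\dagger\cJ_{0,t}^0(Y)U^1(s)$, and therefore
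\begin{equation}\label{Duh}
\d_s\cJ_{0,s}\cJ_{s,t}^0(Y)=\cJ_{0,s}\big(i[\wt h,\cJ_{s,t}^0(Y)]\big).
\end{equation}
Take $Y=\cW_{u(t)}$ and the matrix elements (\ref{gw}). The field exponential contributes the factor $\exp\int_s^t(il^{\rT}w-\frac12|l|^2)$. Thus (\ref{Duh}) says that the bounded continuous function $g(t,u):=g_t(\cW_u)$ solves, along its characteristics, the transport equation
\[
\d_tg=\cA g+ik^{\rT}\cC g-\tfrac12|k|^2g+i(u^{\rT}B+k^{\rT}F)w\,g.
\]
The flow of the characteristics is affine, so this equation also holds in the sense of distributions in $u$. This is (\ref{gdot}) for $\xi=\int\zeta(u)\cW_u\rd u$. After integration by parts, all its coefficients are Weyl quantizations with integrable kernels, and hence are bounded. Steps 2 and 3 of the proof of Theorem~\ref{th:SIDE}, and the normalization in Step 4, now apply to $Y_t=\xi V_t(f)$, with a continuous modification of $\sigma_t^\kappa(Y_t)$. This proves the first assertion.

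For the second, take $k=0$ in (\ref{Duh}). By (\ref{hlin}), $\|\cJ_{0,t}(\cW_u)-\cJ_{0,t}^0(\cW_u)\|\<C|u|$ uniformly in $t\<T$. Hence $U(t)^\dagger X_jU(t)$ differs from the $j$th entry of the solution of (\ref{lin}) by an operator of norm at most $C$. Its square is therefore bounded, as a form, by a multiple of $I+X^{\rT}X+\cN$. Operator monotonicity of the square root and the moment assumption give $\sup_t\bE_0\sigma_t(|X_j|)<\infty$.

Put $Q_j:=(I+X_j^2)^{1/4}$. Conjugation by $\cW_u$ shifts $X_j$ by a constant, so $Q_j^{\pm1}\cW_uQ_j^{\mp1}$ is locally bounded in $u$. Consequently, $Q_j^{-1}\cW_uQ_j^{-1}$ has a locally bounded, weakly continuous derivative in $u_j$. It follows that $\sigma_t(\cW_uV_t(f))$ is continuously differentiable in $u$, with a gradient locally bounded by a multiple of the integrable process $\sum_j\sigma_t(Q_j^2)$. All terms of (\ref{weak}) are then continuous in $u$, and this identity holds pointwise. Steps 3 and 4 give the SIDE at every $u$ and, at $u=0$ and $f=0$, the formula for $b$.
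\end{IEEEproof}

For vacuum inputs, this reduces to the equation for the posterior QCF in \cite[Theorem 2]{V_2016}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For homodyne measurements and energy operators given by finite Weyl measures, we have extended the phase-space filtering equation from vacuum inputs to all normal system-field states on a finite time interval. The resulting equations characterize the posterior state. No damping is needed when $\bE\sqrt{\cN}<\infty$, and the order of this moment cannot be lowered. The equation also holds, in the sense of Theorem~\ref{th:lin}, for linear coupling with a perturbed quadratic Hamiltonian. We have not proved uniqueness in that case, and have not considered photon counting or nontrivial scattering. Since the field state appears only in the initial condition, the equation may be a useful starting point for approximate filters when no model of the source is available.

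\begin{thebibliography}{99}

\bibitem{AL_2004}
S.Attal, and J.M.Lindsay, Quantum stochastic calculus with maximal operator domains, \emph{Ann. Probab.}, vol. 32, no. 1A, 2004, pp. 488--529.

\bibitem{BC_2009}
A.Bain, and D.Crisan, \emph{Fundamentals of Stochastic Filtering}, Springer, New York, 2009.

\bibitem{BC_2017}
B.Q.Baragiola, and J.Combes, Quantum trajectories for propagating Fock states, \emph{Phys. Rev. A}, vol. 96, 2017, 023819.

\bibitem{B_1992}
V.P.Belavkin, Quantum stochastic calculus and quantum nonlinear filtering, \emph{J. Multivariate Anal.}, vol. 42, 1992, pp. 171--201.

\bibitem{BVJ_2007}
L.Bouten, R.Van Handel, and M.R.James, An introduction to quantum filtering, \emph{SIAM J. Control Optim.}, vol. 46, no. 6, 2007, pp. 2199--2241.

\bibitem{B_2000}
A.Bressan, \emph{Hyperbolic Systems of Conservation Laws}, Oxford University Press, Oxford, 2000.

\bibitem{DM_2023}
A.Dabrowska, and M.Marciniak, Stochastic approach to evolution of a quantum system interacting with a wave packet in squeezed number state, {\tt arXiv:2303.12162}, 2023.

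\bibitem{GJN_2014}
J.E.Gough, M.R.James, and H.I.Nurdin, Quantum trajectories for a class of continuous matrix product input states, \emph{New J. Phys.}, vol. 16, 2014, 075008.

\bibitem{GJNC_2012}
J.E.Gough, M.R.James, H.I.Nurdin, and J.Combes, Quantum filtering for systems driven by fields in single-photon states or superposition of coherent states, \emph{Phys. Rev. A}, vol. 86, 2012, 043819.

\bibitem{GK_2010}
J.E.Gough, and C.K\"{o}stler, Quantum filtering in coherent states, \emph{Commun. Stoch. Anal.}, vol. 4, no. 4, 2010, pp. 505--521.

\bibitem{GR_2026}
J.Gough, and D.Rees, Quantum filtering for squeezed noise inputs, {\tt arXiv:2601.12564}, 2026.

\bibitem{GBSC_2022}
J.A.Gross, B.Q.Baragiola, T.M.Stace, and J.Combes, Master equations and quantum trajectories for squeezed wave packets, \emph{Phys. Rev. A}, vol. 105, 2022, 023721.

\bibitem{HP_1984}
R.L.Hudson, and K.R.Parthasarathy, Quantum Ito's formula and stochastic evolutions, \emph{Commun. Math. Phys.}, vol. 93, 1984, pp. 301--323.

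\bibitem{JS_2003}
J.Jacod, and A.N.Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd Ed., Springer, Berlin, 2003.

\bibitem{KM_2019}
A.H.Kiilerich, and K.M{\o}lmer, Input-output theory with quantum pulses, \emph{Phys. Rev. Lett.}, vol. 123, 2019, 123604.

\bibitem{K_2025}
V.N.Kolokoltsov, On the mathematical theory of quantum stochastic filtering equations for mixed states, {\tt arXiv:2505.14605}, 2025.

\bibitem{K_2026}
V.N.Kolokoltsov, Quantum filtering and propagation of chaos for open quantum systems, with applications to quantum feedback control and quantum mean-field games, {\tt arXiv:2607.08507}, 2026.

\bibitem{KO_1988}
T.G.Kurtz, and D.L.Ocone, Unique characterization of conditional distributions in nonlinear filtering, \emph{Ann. Probab.}, vol. 16, no. 1, 1988, pp. 80--107.

\bibitem{L_1993}
J.M.Lindsay, Quantum and non-causal stochastic calculus, \emph{Probab. Theory Related Fields}, vol. 97, 1993, pp. 65--80.

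\bibitem{N_2014}
H.I.Nurdin, Quantum filtering for multiple input multiple output systems driven by arbitrary zero-mean jointly Gaussian input fields, \emph{Russ. J. Math. Phys.}, vol. 21, no. 3, 2014, pp. 386--398.

\bibitem{P_1992}
K.R.Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}, Birkh\"{a}user, Basel, 1992.

\bibitem{P_2015}
K.R.Parthasarathy, Quantum stochastic calculus and quantum Gaussian processes, \emph{Indian J. Pure Appl. Math.}, vol. 46, 2015, pp. 781--807.

\bibitem{SZX_2016}
H.Song, G.Zhang, and Z.Xi, Continuous-mode multiphoton filtering, \emph{SIAM J. Control Optim.}, vol. 54, no. 3, 2016, pp. 1602--1632.

\bibitem{SV_1979}
D.W.Stroock, and S.R.S.Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, Berlin, 1979.

\bibitem{S_1963}
E.C.G.Sudarshan, Equivalence of semiclassical and quantum mechanical descriptions of statistical light beams, \emph{Phys. Rev. Lett.}, vol. 10, 1963, pp. 277--279.

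\bibitem{V_2015}
I.G.Vladimirov, Evolution of quasi-characteristic functions in quantum stochastic systems with Weyl quantization of energy operators, {\tt arXiv:1512.08751}, 2015.

\bibitem{V_2016}
I.G.Vladimirov, A phase-space formulation of the Belavkin-Kushner-Stratonovich filtering equation for nonlinear quantum stochastic systems, {\tt arXiv:1602.07911}, 2016.

\end{thebibliography}
\end{document}
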